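# Coefficients, Not Conditioning: A Short Proof of the Hub Bound for False-Accept Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A verification threshold calibrated on $m$ identities must allow for a hub, an unseen identity that scores highly against a fraction $\rho$ of the population. Khazem (2026) bounded the probability that a valid threshold falls to the hub score on hub-free data. The bound is $(m+2)\alpha/(2\rho)$ under marginal false-accept control at level $\alpha$, and $\delta(1-\alpha/\rho)^{-m/2}$ under calibration-conditional control with confidence $1-\delta$. The original proof uses a separate latent-variable construction for each bound. We obtain both from one expansion of the tensor powers of $Q+tH$, where $Q$ is the population law and $H$ the hub law. The marginal bound is the coefficient of $t$, and the conditional bound is an evaluation in $t$. The proof keeps the exact constants and uses no auxiliary random variable, lemma or outside result. We also show that both bounds are exact.

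## 1 Introduction

A verification system declares a match when the similarity of two embeddings passes a threshold. To keep the false-accept rate (FAR) below $\alpha$, the threshold is usually fitted to the $\binom m2$ impostor pairs among $m$ calibration identities. Khazem (2026) showed that the number of pairs is misleading. In the presence of hubs, a threshold fixed before the trial can be relied on to reach the hub score only when $\alpha$ is at least of order $\rho/m$. His rank test COVE, which also inspects the trial, works down to order $1/m^2$. The validity of COVE is a classical rank argument, so we take the bound on thresholds, his Theorem 1, as the main theorem.

This note does three things.

- **(i)** It proves both parts of that theorem from a single expansion, for randomized thresholds and either acceptance convention (Theorem 1). The complete proof is in Section 4.
- **(ii)** It shows that the expansion loses nothing for any $m$ and $\rho$ (Appendix A.1). For $\rho=1$, a distribution-free rule attains both bounds for every $m\ge2$ (Proposition 1). Khazem proved tightness of the marginal bound for $\rho=1$ and even $m$.
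- **(iii)** It includes the standard proof of COVE's validity (Theorem 2), so that both sides of the separation can be checked here.

## 2 Related work

**The hub bound.** The only earlier proof we know is that of Khazem (2026, Appendix A.2). For the marginal bound, it draws a random hub position and conditions on that position lying in the trial. For the conditional bound, it gives every unit a latent hub label, treats trials with one and two hubs in turn, and conditions on the absence of labelled calibration units. The statement, the two families of test laws, and the idea of placing hubs in the trial but not in calibration all come from that paper. Our contribution is the common derivation.

**Contamination arguments.** Hiding a rare component from a sample goes back at least to Bahadur and Savage (1956). It gives the $\varepsilon^{-1}\log(1/\delta)$ lower bound in PAC learning (Blumer et al., 1989), of which the conditional hub bound is an analogue for pairs. Expanding a functional in a contamination parameter is also classical (von Mises, 1947). Tibshirani et al. (2026) shorten impossibility proofs in conformal inference by bounding power through total variation. Applied directly here, that bound gives $\delta$ plus an error term, whereas the theorem requires a multiple of $\delta$.

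**Rank tests.** The proof of Theorem 2 is the counting argument of Hoeffding (1952); see also Hemerik and Goeman (2018). Lunde et al. (2026, Theorem 4.1) prove a version for jointly exchangeable arrays with missing entries.

## 3 Setting

Units take values in a measurable space, and $g$ is a measurable, symmetric, real-valued score on pairs of units. The calibration units are $U_1,\dots,U_m$, and the impostor trial is $(U_{m+1},U_{m+2})$. For each of the $N=\binom{m+2}2$ pairs $e=\{i,j\}$, put $S_e=g(U_i,U_j)$. The trial pair is $e^\star=\{m+1,m+2\}$.

A *calibration-only threshold* is a measurable function $\hat\tau=T(U_1,\dots,U_m,\xi)$ with values in $[-\infty,\infty]$. The seed $\xi$ has law $\nu$ and is independent of the units. The *weak* rule accepts iff $S_{e^\star}\ge\hat\tau$, and the *strict* rule accepts iff $S_{e^\star}>\hat\tau$.

The FAR is the probability of acceptance. For units i.i.d. from $P$, the *conditional FAR* is the $P^{\otimes2}$-measure of the set of trials that the realised threshold accepts. We write $\mathbb P_Q$ when the calibration units are i.i.d. from $Q$.

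## 4 What one expansion says about thresholds

**Definition 1 (hubs).** Fix a law $Q$, a level $\bar c$ and $\rho\in(0,1]$, and let $B=\{(u,v):g(u,v)\ge\bar c\}$. A law $H$ is a *$\rho$-hub for $Q$ at level $\bar c$* if
$$(H\otimes Q)(B)\ge\rho\qquad\text{and}\qquad(H\otimes H)(B)\ge\rho .$$

Khazem also requires $H$ to be diffuse, which we do not need. The test laws are one hub at a uniform position and contamination at rate $\pi$:
$$\mathcal L_{Q,H}=\frac1{m+2}\sum_{j=1}^{m+2}Q^{\otimes(j-1)}\otimes H\otimes Q^{\otimes(m+2-j)},\qquad Q_\pi=(1-\pi)Q+\pi H .$$

**Theorem 1 (hub bound; Khazem, 2026).** *Let $H$ be a $\rho$-hub for $Q$ at level $\bar c$, and let $\hat\tau$ be a calibration-only threshold. Let $c\le\bar c$ for the weak rule, or $c<\bar c$ for the strict rule, and put $q=\mathbb P_Q(\hat\tau\le c)$.*

*(a) If the FAR under $\mathcal L_{Q,H}$ is at most $\alpha$, then*
$$q\le\frac{(m+2)\alpha}{2\rho}.$$

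*(b) Let $0<\alpha<\rho$. Suppose that for every $\pi\in(0,1)$, with units i.i.d. from $Q_\pi$, the conditional FAR exceeds $\alpha$ with probability at most $\delta$. Then*
$$q\le\delta\,(1-\alpha/\rho)^{-m/2}.$$

*Proof.* Let $A=\{T\le c\}$, so that the rule accepts on $A\times B$. Put $\mu_t=Q+tH$ for $t\ge0$. Multiplying out the tensor powers, and using Definition 1 and the symmetry of $B$, gives
$$a(t):=(\mu_t^{\otimes m}\otimes\nu)(A)\succeq q,\qquad b(t):=\mu_t^{\otimes2}(B)\succeq\rho\,(2t+t^2),\tag{1}$$
where $\succeq$ compares polynomials coefficient by coefficient.

(a) The coefficient of $t$ in $\mu_t^{\otimes(m+2)}$ is $(m+2)\mathcal L_{Q,H}$. Since $a(t)b(t)$ is the mass of $A\times B$, its coefficient of $t$ is at most $(m+2)\alpha$. By (1), that coefficient is at least $2\rho q$.

(b) Take any $t$ with $1+t>(1-\alpha/\rho)^{-1/2}$, and draw the units from $\mu_t/(1+t)=Q_{t/(1+t)}$. On $A$, the conditional FAR is at least
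$$\frac{b(t)}{(1+t)^2}\ge\rho-\frac{\rho}{(1+t)^2}>\alpha .$$
So $A$ has probability at most $\delta$, and hence $q\le a(t)\le\delta(1+t)^m$. Take the infimum over $t$. $\square$

This is the original theorem at full strength. Its part (a) assumes validity for every $\rho$-hub, and one hub suffices. Its second form of (b), namely $\delta\exp\{\frac{m\alpha}{2\rho}(1+O(\alpha/\rho))\}$, follows from $-\log(1-x)=x(1+O(x))$ as $x\to0$.

The saving comes from leaving $Q+tH$ unnormalized. The one-hub law is then a coefficient of its tensor power, and the contaminated law is a rescaled value of the same tensor power. Display (1) therefore serves both parts. It replaces the random position, the latent labels, the separate treatment of one-hub and two-hub trials, and the two identifications of a conditional law.

The conditioning that is removed does require some care. The original appendix describes the event that the hub lies in the trial as independent of the calibration units, although those units determine it when $Q$ and $H$ have disjoint supports. That proof remains correct, because it uses only the conditional law given the event.

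For $\rho=1$, both bounds are attained by a rule that is valid without any knowledge of $Q$ or $H$. The following result is not used in the proof above.

**Proposition 1 (one rule attains both bounds).** *Let $m\ge2$ and $q\in[0,1]$. With probability $q$, independently of the units, let $\hat\tau$ be the largest calibration pair score. Otherwise let $\hat\tau=\infty$. The strict rule has the following properties.*

*(a) Its FAR is at most $2q/(m+2)$ under every exchangeable law.*

*(b) For $\alpha\in(0,1)$, under every i.i.d. law, its conditional FAR exceeds $\alpha$ with probability at most $q(1-\alpha)^{m/2}$.*

*Proof idea.* For (a), the pairs that outscore all pairs disjoint from them form a star or a triangle. For (b), split the calibration units into pairs and at most one triple. Details are in Appendix A.2. $\square$

Suppose that $\rho=1$ and that scores between two $Q$-units are almost surely at most some $c<\bar c$. Then this rule has $\mathbb P_Q(\hat\tau\le c)=q$. We may therefore set $q$ equal to either bound of Theorem 1, whenever that bound is at most one, and the rule meets the corresponding guarantee.

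## 5 COVE: the transductive side

Let $R=\#\{e:S_e\ge S_{e^\star}\}$, counted over all $N$ pairs. COVE accepts iff $R/N\le\alpha$.

**Theorem 2 (validity of COVE; Khazem, 2026).** *If $U_1,\dots,U_{m+2}$ are exchangeable, then $\mathbb P(R/N\le\alpha)\le\lfloor\alpha N\rfloor/N$ for every $\alpha\in[0,1]$. Equality holds when the pair scores are almost surely distinct.*

*Proof sketch.* With $k=\lfloor\alpha N\rfloor<N$, at most $k$ pairs exceed the $(k+1)$-th largest score, and all pairs are equally likely to do so (Appendix A.3). $\square$

At level $\alpha=1/N$, COVE accepts any trial whose score is uniquely largest. At the same level, Theorem 1(a) allows a calibration-only threshold to reach the hub score with probability at most $1/(\rho(m+1))$.

## 6 Limitations

*Size of the gain.* The original proof is already short and elementary, so the simplification is modest: one expansion replaces two probabilistic constructions. The terms kept in (1) correspond to the configurations that Khazem uses. Appendix A.1 gives an example in which they are the only terms present.

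*The rank test.* Our proof of Theorem 2 omits the separate lemma and the random permutation of the original appendix. It is nevertheless the classical argument, and we claim no improvement on that.

*Tightness.* For $\rho<1$, we show exactness only under the hypotheses of Theorem 1. We do not determine the best bound for rules that must be valid under every exchangeable law.

## Appendix A: Remaining proofs

### A.1 Theorem 1 (exactness and remarks)

Both comparisons in (1) can be equalities, for any $m$, $\rho$ and $q$. Take units $(s,x)\in\{0,1\}\times[0,1)$ with the score
$$g\big((s,x),(s',x')\big)=\max(s,s')\,\mathbf 1\{(x+x')\bmod 1<\rho\}.$$
Let $Q$ be uniform on $\{s=0\}$, let $H$ be uniform on $\{s=1\}$, and put $c=\bar c=1$. If every calibration unit has $s=0$, set $\hat\tau=1$ with probability $q$. In all other cases set $\hat\tau=\infty$.

The weak rule accepts exactly on $A\times B$, and
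$$a(t)=q,\qquad b(t)=\rho(2t+t^2).$$
Its FAR under $\mathcal L_{Q,H}$ is therefore $2\rho q/(m+2)$. Any other $\rho$-hub is carried by $\{s=1\}$ and gives the same value.

Under $Q_{t/(1+t)}$, the conditional FAR exceeds $\alpha$ with probability $q(1+t)^{-m}$ if $1+t>(1-\alpha/\rho)^{-1/2}$, and with probability zero otherwise. For this rule, each hypothesis of Theorem 1 is thus equivalent to its conclusion.

*Remarks.* (a) If a calibration identity supplies several images, replace $Q$ and $H$ in the first $m$ factors by the laws of the image tuples of ordinary and hub identities. The proof is unchanged.

(b) Suppose a trial has $r$ units, and every $r$-fold product of $Q$'s and $H$'s containing an $H$ gives $B$ mass at least $\rho$. Then $b(t)\succeq\rho((1+t)^r-1)$. The same proof gives the bounds $(m+r)\alpha/(r\rho)$ and $\delta(1-\alpha/\rho)^{-m/r}$.

### A.2 Proposition 1 (one rule attains both bounds)

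*Proof.* The randomization multiplies both probabilities by $q$, so assume $q=1$.

(a) Call a pair $e$ a *leader* if $S_e>S_f$ for every pair $f$ disjoint from $e$. The rule accepts iff $e^\star$ is a leader. Two leaders cannot be disjoint, since each would outscore the other. Pairwise intersecting pairs either share an index or form a triangle, so there are at most $\max(m+1,3)=m+1$ leaders.

By exchangeability and the symmetry of $g$, all $N$ pairs are equally likely to be leaders. The FAR is therefore at most $(m+1)/N=2/(m+2)$.

(b) Let the units be i.i.d. from $P$, and let $F$ be the distribution function of a pair score. Put
$$w(u,v)=\mathbf 1\{F(g(u,v))<1-\alpha\},\qquad\theta=\int w\,dP^{\otimes2}\le1-\alpha .$$
The conditional FAR is $1-F(\hat\tau)$. It exceeds $\alpha$ iff $w=1$ on every calibration pair.

Partition the calibration indices into blocks of size two and at most one block of size three. A block of size two has $w=1$ with probability $\theta$. For a block of size three, put $h(u)=\int w(u,z)\,dP(z)$. Applying Cauchy–Schwarz first in $z$ and then in $(u,v)$ gives
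$$\int w(u,v)\,w(u,z)\,w(v,z)\,dP^{\otimes3}\le\int w(u,v)\sqrt{h(u)h(v)}\,dP^{\otimes2}\le\theta^{3/2}.$$
The blocks are independent, so the required probability is at most $\theta^{m/2}\le(1-\alpha)^{m/2}$. $\square$

*Remark.* The star-or-triangle count is the case of pairs in Erdős et al. (1961). The triangle estimate is a standard special case of the inequality of Finner (1992).

### A.3 Theorem 2 (validity of COVE)

*Proof.* Let $k=\lfloor\alpha N\rfloor$. The case $k=N$ is trivial. Otherwise let $M$ be the $(k+1)$-th largest of the $N$ scores, counted with multiplicity, so that $R\le k$ iff $S_{e^\star}>M$.

Relabelling the units leaves $M$ unchanged and can send any pair to $e^\star$. By exchangeability, $\mathbb P(S_e>M)$ therefore does not depend on $e$. Summing over pairs gives
$$N\,\mathbb P(R\le k)=\mathbb E\,\#\{e:S_e>M\}\le k,$$
with equality when the scores are almost surely distinct. $\square$
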